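# Confidence Sets for Arbitrarily Ill-Conditioned Data: An Improper Learner for Unions of Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding a small set that holds a prescribed share of an unknown distribution is a basic task in anomaly detection and uncertainty quantification. For data near low-dimensional subspaces, the natural benchmark is a union of ellipsoids with a very large condition number $\beta$. Gao, Shan, Srinivas and Vijayaraghavan compete with one such ellipsoid to within $\beta^{O(\varepsilon)}$ in volume radius, but they multiply the uncovered mass by $O(1/\varepsilon)$. They show that some loss of this kind is computationally necessary when the output is an ellipsoid, and they leave unions open. **We achieve the ratio $(2\beta)^\varepsilon$ against unions of $k$ ellipsoids, for every distribution and coverage level, with only an additive coverage slack $\gamma$.** The running time is $d^{O(\varepsilon^{-2}\log(2k/\gamma))}\log(2\beta)$, so $\beta$ may be exponential in the dimension $d$. The proof combines a reweighting rule in a polynomial feature space with a nearly sharp inequality between volume and moment determinants. We give applications to robust subspace recovery and to agnostic learning of Gaussian mixtures.

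## 1 Introduction

A confidence set for a distribution $\mathcal D$ on $\mathbb R^d$ is a set that contains a prescribed share $\delta$ of its mass. Used as an anomaly detector, it raises a false alarm with probability at most $1-\delta$, and its volume limits how often a diffuse anomaly passes unnoticed. We therefore want its volume to be small. Since $\mathcal D$ is arbitrary, we compare with the best set in a benchmark class.

Ellipsoids are the classical benchmark [15]. They gain the most over balls when they are thin in many directions, that is, when the ratio $\beta$ of the longest to the shortest axis is large. For data recorded to $b$ bits that lie on a subspace, $\beta$ is about $2^b$.

This is also the regime in which computation is hard. Suppose a $\beta$-conditioned ellipsoid misses mass $\alpha$. Gao et al. [8] find an ellipsoid whose volume radius is larger by a factor of about $(4\beta)^{2\varepsilon}$ and which misses mass $O(\alpha/\varepsilon)$. The guarantee is empty unless $\alpha\lesssim\varepsilon$. Under the Small-Set Expansion hypothesis, they show that no efficient algorithm that outputs an ellipsoid has both nearly optimal coverage and an arbitrarily small exponent. They also pose the extension to unions of ellipsoids as an open question. Can an efficient learner compete with such unions, with an arbitrarily small exponent and without giving up coverage?

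**We show that it can, if it may output sets defined by polynomials of constant degree.** Our contributions are as follows.

- We learn confidence sets with ratio $(2\beta)^\varepsilon$ against unions of $k$ ellipsoids, at any coverage level (Theorem 3). The sample size does not depend on $\beta$, and the time is linear in $\log(2\beta)$. This answers the question of [8] and shows that their hardness result does not extend to improper learners.
- We prove a stronger covering statement: one small set captures nearly all the data in *every* small ellipsoid at once (Theorem 2).
- We bound the volume of an arbitrary set by the determinant of its moment matrix, with the optimal constant per dimension (Theorem 1).
- We derive robust subspace recovery with a noise tolerance that does not depend on the dimension, and a log-loss guarantee against ill-conditioned Gaussian mixtures (Section 5).

## 2 Related Works

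**Minimum-Volume Sets.** Scott and Nowak [16] give the statistical theory for benchmark classes of finite VC dimension. Gao et al. [7] give efficient learners with ratio $1+o(1)$ against balls and unions of a constant number of balls, and they separate proper from improper learning for balls. Enclosing each ellipsoid in a ball turns this into a ratio of about $\beta$. As far as we know, that is the best previous bound for unions of ellipsoids, and also for one ellipsoid with arbitrarily small additive slack.

**Robust Subspace Recovery.** Hardt and Moitra [9] recover an $m$-dimensional subspace, under a general position assumption, when more than an $m/d$ fraction of the points lie on it. They prove Small-Set Expansion hardness below that threshold. Bhaskara et al. [2] go below it for randomly perturbed data by passing to tensor powers, which shrinks the relative dimension of the subspace. We use the same lifting. Their noise tolerance is inverse polynomial in $d$. Sum-of-squares methods tolerate more noise but make distributional assumptions on the inliers [1].

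**Polynomial Features and Reweighting.** Vanishing polynomials describe unions of subspaces in [18]. Ellipsoids in a feature space are used for outlier detection in [6, 14]. Our reweighting rule adapts the leverage-reducing procedure of Cohen et al. [5] to a fractional matrix power, and it is related to Tyler's estimator [17]. The dimension count in Proposition 1 is the real analogue of the closure bound of Nie and Wang [13]. Theorem 1 builds on the one-dimensional moment–entropy inequality [12] and on the triangular factorization familiar from the theory of transfinite diameter [19].

## 3 Formulating Confidence Set Learning

In this section, we fix the learning goal and solve its noiseless case. We then identify two issues that arise with noise.

### 3.1 Background: Competing in Volume

Let $\mathbb B$ be the Euclidean unit ball. The *volume radius* of a set $K\subseteq\mathbb R^d$ is
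$$\operatorname{vrad}(K)=\big(\operatorname{vol}(K)/\operatorname{vol}(\mathbb B)\big)^{1/d}.$$
For an ellipsoid, it is the geometric mean of the semi-axes. An ellipsoid is *$\beta$-conditioned* if its longest semi-axis is at most $\beta$ times its shortest. We write $\mathcal E(r,\beta)$ for the family of $\beta$-conditioned ellipsoids with volume radius at most $r$. Their centers and orientations are arbitrary.

Following [7], a learner has *ratio* $\Gamma$ and *slack* $\gamma$ against a class if its output $S$ satisfies two conditions:

- $\mathcal D(S)\ge\delta$;
- $\operatorname{vrad}(S)\le\Gamma\operatorname{vrad}(K)$ for every $K$ in the class with $\mathcal D(K)\ge\delta+\gamma$.

The learner is *improper* if $S$ may lie outside the class.

We write $\mathcal D_n$ for the empirical distribution of $x_1,\dots,x_n$. Logarithms are natural. Running times count operations on real numbers, and computing a real power of an $N\times N$ positive definite matrix costs $N^{O(1)}$.

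### 3.2 Two Issues Beyond the Noiseless Case

When $\beta=\infty$, ellipsoids become flat and dimension replaces volume. A short argument then shows why polynomials help (proof in Appendix A).

**Proposition 1 (Noiseless Case).** *Let $m,k,\ell\ge1$ and $\gamma\in(0,1)$. Draw $n=\lfloor\frac k\gamma\binom{m+\ell}{\ell}\rfloor$ samples from any $\mathcal D$. Let $Z$ be the common zero set of the polynomials of degree at most $\ell$ that vanish on the sample. Then*
$$\dim Z\le m+(m+\ell)\big((k/\gamma)^{1/\ell}-1\big),$$
*and $\mathbb E\,\mathcal D(U\setminus Z)\le\gamma$ for every union $U$ of $k$ affine subspaces of dimension $m$.*

The method never identifies the inliers. It pays a factor $k/\gamma$ in the space of polynomials, and only the $\ell$-th root of that factor appears in $\mathbb R^d$. Two issues prevent this argument from working at finite $\beta$.

**The first issue is the choice of cost.** With any noise, the lifted inliers have full rank, and their axes may occupy many different scales. We need a replacement for rank that sees all these scales. We must also be able to optimize it in the presence of arbitrary outliers, losing a factor that depends on neither $\beta$ nor $\ell$.

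**The second issue is the return to $\mathbb R^d$.** A polynomial sublevel set can be far from convex. We must show that it has small volume whenever the ellipsoid that defines it in feature space is small. A constant loss per dimension in this step would rule out the ratio $(2\beta)^\varepsilon$.

## 4 Our Proposed Method: Reweighting in a Polynomial Feature Space

### 4.1 Overview of the Method

The inputs are points $x_1,\dots,x_n$ and parameters $r>0$, $\beta\ge1$, $\varepsilon\in(0,\frac12]$ and $\gamma\in(0,1)$. Set
$$\ell=\ell(\varepsilon,\gamma)=\big\lceil 8\varepsilon^{-2}\log(6/\gamma)\big\rceil,\qquad L=\log(2\beta),\qquad p=\frac{\varepsilon}{2L},\qquad \theta=\frac\gamma2. \tag{4.1}$$
Note that $p<1/2$.

**Definition 1 (Features).** Let $\mathcal A$ be the family of subsets of $\{1,\dots,d\}$ of size at most $\ell$, and let $N=|\mathcal A|$. Write $y_A=\prod_{i\in A}y_i$. Define $\phi:\mathbb R^d\to\mathbb R^N$ by
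$$\phi_A(y)=\sqrt{\nu_A}\;y_A,\qquad \nu_A=\frac{\ell!}{(\ell-|A|)!}.$$
A matrix $Q\succ0$ describes the ellipsoid $\{v:v^\top Q^{-1}v\le1\}$ in $\mathbb R^N$. Its *cost* is $\operatorname{tr}(Q^p)$. Our budget is
$$W=N\,(d+1)^{\ell p}\,e^{\varepsilon^2\ell/4}. \tag{4.2}$$

**Definition 2 (Reweighting).** Given $v_1,\dots,v_n\in\mathbb R^N$, put $q=p/(1+p)$ and $u=W/(\theta n)$. Start with weights $w_i=u$, and maintain
$$M=I+\sum_i w_iv_iv_i^\top,\qquad \tau_i=w_i\,v_i^\top M^{q-1}v_i .$$
While some $\tau_i$ exceeds $2u$, halve that $w_i$. Return $Q=M^{1-q}$.

**Definition 3 (The algorithm Cover).**

1. For each sample point $z$, use the coordinates $y(x)=\sqrt d\,(x-z)/r$. Let $v_i=\phi(y(x_i))$ if $\|y(x_i)\|\le2\beta\sqrt d$, and let $v_i=0$ otherwise. Compute $Q_z$ by reweighting, and set
$$S_z=\big\{x:\ \|y(x)\|\le2\beta\sqrt d,\quad \phi(y(x))^\top Q_z^{-1}\phi(y(x))\le2\big\}.$$
2. Start from $S=\emptyset$. While some $z$ has $\mathcal D_n(S_z\setminus S)>\theta$, add $S_z$ to $S$. Return $S$.

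### 4.2 Resolving Issue 1: A Cost That Is Robust to Outliers

Reweighting exceeds the budget by a factor of at most $3/\theta$, whatever the outliers are (proof in Appendix B).

**Lemma 1.** *Reweighting halves each $w_i$ at most $\log_2(1+\|v_i\|^2)$ times. Its output satisfies $\operatorname{tr}(Q^p)\le3W/\theta$. For every $Q_*\succ0$ with $\operatorname{tr}(Q_*^p)\le W$,*
$$\#\{i:\ v_i^\top Q_*^{-1}v_i\le1\ \text{ and }\ v_i^\top Q^{-1}v_i>2\}\le\theta n .$$

The exponent $p$ is small enough that every benchmark ellipsoid fits the budget after lifting (proof in Appendix C).

**Lemma 2.** *Let $d\ge16\ell^4$, and let $E\in\mathcal E(\sqrt d,\beta)$ contain the origin. Then there is $Q_*\succ0$ with $\operatorname{tr}(Q_*^p)\le W$ such that $\phi(y)^\top Q_*^{-1}\phi(y)\le1$ for all $y\in E$.*

### 4.3 Resolving Issue 2: From Moment Determinants to Volume

A set whose covariance matrix has small determinant has small volume. The next theorem extends this fact to moment matrices of every degree (proof in Appendix D).

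**Theorem 1.** *Let $d,\ell\ge1$ be arbitrary, and let $\mu$ be the average size of a set in $\mathcal A$. Let $Y$ be uniform on a bounded measurable set $K\subset\mathbb R^d$ of positive volume, and let $G=(\mathbb E\,Y_AY_{A'})_{A,A'\in\mathcal A}$. Then*
$$\operatorname{vol}(K)\le(ed)^{2\ell}\,(2\pi e)^{d/2}\,(\det G)^{d/(2\mu N)} .$$

**Remark 1.** The constant $2\pi e$ is optimal. For $K=\sqrt d\,\mathbb B$, the matrix $G$ is diagonal with entries at most $1$, and Stirling's formula gives
$$\operatorname{vol}(\sqrt d\,\mathbb B)\ge(2\pi e)^{d/2}/d\qquad(d\ge4). \tag{4.3}$$

### 4.4 Theoretical Guarantees

The three results combine into a deterministic guarantee for arbitrary points.

**Theorem 2 (Simultaneous Covering).** *Let $d\ge16\ell^4$. Cover runs in time $(nd^\ell)^{O(1)}\log(2\beta)$. It returns a union $S$ of at most $2/\gamma$ sets $S_z$ such that*
$$\operatorname{vrad}(S)\le(2\beta)^\varepsilon r\qquad\text{and}\qquad \mathcal D_n(E\setminus S)\le\gamma\quad\text{for every }E\in\mathcal E(r,\beta).$$

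The description length of $S$ does not depend on $n$, so its empirical coverage generalizes. This leads to our main result.

**Theorem 3 (Main Result).** *Let $k\ge1$, $\beta\ge1$, $\varepsilon\in(0,1]$ and $\delta,\gamma,\eta\in(0,1)$ with $\delta+\gamma\le1$. Put $\ell=\lceil32\varepsilon^{-2}\log(12k/\gamma)\rceil$, and let $d\ge16\ell^4$. There is an algorithm that draws $n=d^{O(\ell)}\log(2/\eta)$ samples from an arbitrary distribution $\mathcal D$ on $\mathbb R^d$ and runs in time $n^{O(1)}\log(2\beta)$. With probability at least $1-\eta$, its output satisfies*
$$\mathcal D(S)\ge\delta\qquad\text{and}\qquad \operatorname{vrad}(S)\le(2\beta)^\varepsilon\max_{j\le k}\operatorname{vrad}(E_j)\le(2\beta)^\varepsilon\operatorname{vrad}\Big(\bigcup_{j\le k}E_j\Big)$$
*for all $\beta$-conditioned ellipsoids $E_1,\dots,E_k$ with $\mathcal D(\bigcup_jE_j)\ge\delta+\gamma$. Membership in $S$ can be tested in time $d^{O(\ell)}$.*

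**Proof Sketch of Theorems 2 and 3.** The full proofs are in Appendix E. Lemmas 1 and 2 give coverage at a cost that is $3/\theta$ times the budget. Passing from cost to a radius in $\mathbb R^d$ raises this factor to the power $1/(2p\ell)$. Since $1/p$ is proportional to $\log(2\beta)$, the loss is a power of $2\beta$ whose exponent decreases with $\ell$. Theorem 1 ensures that the return to $\mathbb R^d$ loses almost nothing more. For Theorem 3, we run Cover with slack $\gamma/(2k)$ and search over $r$.

## 5 Applications

In this section, $k,\delta,\gamma,\kappa,\varepsilon$ are fixed constants and $d$ is sufficiently large. Both algorithms are given $\sigma$, run in time $d^{O(1)}\log(2/\sigma)$, and succeed with probability at least $0.99$. The proofs are in Appendix F.

### 5.1 Robust Subspace Recovery

**Corollary 1.** *Let $\mathcal D=\delta\mathcal D_{\rm in}+(1-\delta)\mathcal D_{\rm out}$ and $\rho,\kappa\in(0,1]$. Assume the following.*

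- *$\mathcal D_{\rm in}$ is supported on points of $\mathbb B$ within distance $\sigma>0$ of a union of $k$ subspaces, each of dimension at most $(1-\kappa)d$.*
- *$\mathcal D_{\rm out}$ has density at most $1/\operatorname{vol}(\rho\mathbb B)$.*
- *$\sigma\le(\rho/4)^{2/\kappa}$.*

*Then from unlabeled samples of $\mathcal D$ one can find $S$ with $\mathcal D_{\rm in}(S)\ge1-\gamma$ and $\mathcal D_{\rm out}(S)\le2^{-d}$.*

The density condition holds for arbitrary outliers perturbed by independent uniform noise from $\rho\mathbb B$. The inliers are otherwise arbitrary, and the tolerated noise $\sigma$ does not depend on $d$.

For $k=1$, this also yields an actual subspace. A fresh sample of polynomial size, filtered by $S$, contains no outlier with high probability. Principal component analysis then returns a subspace of dimension at most $(1-\kappa)d$ whose mean squared distance to the retained points is at most $\sigma^2$.

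### 5.2 Ill-Conditioned Gaussian Mixtures

**Corollary 2.** *Let $\mathcal D$ be any distribution on $[0,1]^d$, and let $\sigma\in(0,1)$ and $\varepsilon\le\frac12$. One can find an efficiently evaluable $\hat g\ge0$ with $\int\hat g\le1$ such that*
$$\mathbb E_{\mathcal D}\log\frac{g(x)}{\hat g(x)}\le5\varepsilon\,d\log\frac2\sigma$$
*for every mixture $g$ of $k$ Gaussians whose covariances lie between $\sigma^2I$ and $\sigma^{-2}I$.*

Writing down a point at resolution $\sigma/2$ takes $d\log(2/\sigma)$ nats. The excess loss is thus an arbitrarily small fraction of the raw description length, at every precision.

### 5.3 Discussion

**Comparison.** The table lists polynomial-time guarantees for constant $k,\varepsilon,\gamma$, when the benchmark misses mass $\alpha$.

| Method | Benchmark | Ratio | Missed mass | Output |
|---|---|---|---|---|
| Reduction to balls [7] | $k$ ellipsoids | $(1+o(1))\beta$ | $\alpha+\gamma$ | union of ellipsoids |
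| Gao et al. [8] | one ellipsoid | $(4\beta)^{2\varepsilon(1+1/d)}$ | $O(\alpha/\varepsilon)$ | ellipsoid |
| Theorem 3 | $k$ ellipsoids | $(2\beta)^\varepsilon$ | $\alpha+\gamma$ | polynomial inequalities |

The hardness result [8, Theorem 1.3] gives constants $\alpha,c_0>0$ such that, for large $\beta$, it is hard to find an ellipsoid with ratio $\beta^{c_0-o(1)}$ that misses mass at most $(1+c_0)\alpha$. Theorem 3 with $\varepsilon=c_0/2$ and $\gamma=c_0\alpha$ meets these requirements improperly in polynomial time.

**Limitations and Extensions.** The exponent of $d$ in our running time grows as $\varepsilon$ or $\gamma$ decreases, whereas the algorithm of [8] remains polynomial for $\varepsilon=o(1)$. For $\beta=d^{O(1)}$, for example, we reach ratio $1+o(1)$ only in quasi-polynomial time. We prove no lower bound for improper learners, and we do not claim that our trade-off between time and ratio is optimal.

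## 6 Conclusion

For ellipsoid outputs, ill-conditioning forces a choice between coverage and volume. We have shown that sets of constant degree avoid this choice: they attain any constant exponent of $\beta$ with nearly optimal coverage, against any constant number of ellipsoids. Lemma 1 and Theorem 1 do not refer to the benchmark class, so the method applies to any class whose lifted cost can be bounded.

# Appendix

We use three standard facts about symmetric matrices [3].

- **(M1)** If $0\prec X\preceq X'$ and $t\in[0,1]$, then $(X')^{-t}\preceq X^{-t}$.
- **(M2)** If $X\succeq0$ and $q\in(0,1)$, then $\operatorname{tr}(X^q)\le\sum_jX_{jj}^q$ in every orthonormal basis.
- **(M3)** The $j$-th largest eigenvalue of $X$ is at least the $j$-th largest eigenvalue of any principal submatrix. It is also at least the $(j+1)$-th largest eigenvalue of $X+vv^\top$.

## A Proof of Proposition 1

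A polynomial of degree at most $\ell$ that vanishes on the sample vanishes on $Z$. The restrictions to $Z$ of the polynomials of degree at most $\ell$ therefore form a space of dimension at most $n$.

Let $m'=\dim Z$, and assume $m'\ge m$. A semialgebraic set of dimension $m'$ has a projection onto some $m'$ coordinates with nonempty interior. The monomials in those coordinates are linearly independent on $Z$, so $\binom{m'+\ell}{\ell}\le n$. Hence
$$\Big(\frac{m'+\ell}{m+\ell}\Big)^\ell\le\prod_{j=1}^\ell\frac{m'+j}{m+j}\le\frac k\gamma ,$$
which is the dimension bound.

Now draw $n+1$ points. Call one *exceptional* if it lies in $U$ and some polynomial of degree at most $\ell$ vanishes on the other $n$ points but not on it. The witnessing polynomials of the exceptional points are linearly independent on $U$, so there are at most $k\binom{m+\ell}{\ell}$ such points. By exchangeability,
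$$\mathbb E\,\mathcal D(U\setminus Z)\le\frac{k\binom{m+\ell}{\ell}}{n+1}\le\gamma.\qquad\blacksquare$$

## B Proof of Lemma 1

**Termination.** Since $M\succeq I$, we have $\tau_i\le w_i\|v_i\|^2$. Thus $w_i$ is halved only while $w_i\|v_i\|^2>2u$. As $w_i$ starts at $u$, this happens at most $\log_2(1+\|v_i\|^2)$ times.

**Cost.** We have $p(1-q)=q$ and $N\le W$. At termination,
$$\operatorname{tr}(Q^p)=\operatorname{tr}(M^{q-1}M)=\operatorname{tr}(M^{q-1})+\sum_i\tau_i\le N+2nu\le3W/\theta .$$

**Coverage.** If $w_i$ was never halved, then $v_i^\top Q^{-1}v_i=\tau_i/u\le2$. It therefore suffices to bound the size of
$$T=\{i:\ w_i\text{ was halved at least once and }v_i^\top Q_*^{-1}v_i\le1\}.$$

The matrix $M$ only decreases during the run, so $M^{q-1}$ only increases by (M1). Just before the last halving of $w_i$ we had $\tau_i>2u$. Hence $\tau_i>u$ from then on.

Let $M_T=\sum_{i\in T}w_iv_iv_i^\top$, with the final weights. Since $M\succeq I+M_T$, (M1) gives
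$$u|T|\le\sum_{i\in T}\tau_i=\operatorname{tr}(M^{q-1}M_T)\le\operatorname{tr}\big((I+M_T)^{q-1}M_T\big)\le\operatorname{tr}(M_T^q). \tag{B.1}$$

Work in an eigenbasis of $Q_*$. Let $\lambda_j$ be its eigenvalues, and let $m_j$ be the diagonal entries of $M_T$. The weighted AM–GM inequality gives
$$m_j^q=(m_j/\lambda_j)^q(\lambda_j^p)^{1-q}\le q\,m_j/\lambda_j+(1-q)\lambda_j^p .$$
Sum over $j$, and use (M2) and $w_i\le u$:
$$\operatorname{tr}(M_T^q)\le q\operatorname{tr}(Q_*^{-1}M_T)+(1-q)\operatorname{tr}(Q_*^p)\le q\,u|T|+(1-q)W. \tag{B.2}$$
By (B.1) and (B.2), $u|T|\le W$. That is, $|T|\le\theta n$. $\blacksquare$

## C Proof of Lemma 2

**Step 1: Remove the center.** Enlarge $E$ about its center until $\operatorname{vrad}(E)=\sqrt d$. Write
$$E=\{c+\Sigma^{1/2}\xi:\ \|\xi\|\le\sqrt d\},$$
where $\Sigma$ has eigenvalues $b_1^2\ge\dots\ge b_d^2$. Then $\prod_ib_i=1$ and $b_1/b_d\le\beta$, so $b_1\le\beta$. Since $0\in E$, we also have $\|c\|\le\beta\sqrt d$.

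Define the $(d+1)\times(d+1)$ matrices
$$J=\begin{pmatrix}1&0\\c&\Sigma^{1/2}\end{pmatrix},\qquad H=JJ^\top=\binom1c\binom1c^{\!\top}+\begin{pmatrix}0&0\\0&\Sigma\end{pmatrix}.$$
For $y\in E$, the vector $\tilde y=(1,y)$ equals $J(1,\xi)$. Hence $\tilde y^\top H^{-1}\tilde y\le d+1$.

Let $\lambda_0\ge\dots\ge\lambda_d>0$ be the eigenvalues of $H$. By (M3), $\lambda_i\le b_i^2$ for $i\ge1$. The numbers $\log b_i$ have mean zero and lie in an interval of length at most $L$. Hoeffding's lemma [10] states that such a variable $X$ has $\mathbb Ee^{tX}\le e^{t^2L^2/8}$. Taking $t=2p=\varepsilon/L$ gives
$$\sum_{i=1}^d\lambda_i^p\le d\,e^{\varepsilon^2/8}. \tag{C.1}$$
Also $\lambda_0\le1+\|c\|^2+b_1^2\le4\beta^2d$, so
$$\lambda_0^p\le e^{\varepsilon}d^{\,p}\le2\sqrt d. \tag{C.2}$$

**Step 2: Lift.** For $v\in\mathbb R^{d+1}$ and multi-indices $a=(a_0,\dots,a_d)$ with $|a|=\ell$, let $\psi_a(v)=\sqrt{\ell!/a!}\;v^a$. Then $\langle\psi(v),\psi(v')\rangle=\langle v,v'\rangle^\ell$. So an orthogonal change of coordinates for $v$ acts on $\psi(v)$ by an orthogonal map.

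Diagonalizing $H$ and using the multinomial theorem, we obtain a matrix $H_\ell\succ0$ with eigenvalues $\prod_i\lambda_i^{a_i}$, $|a|=\ell$, such that
$$\psi(v)^\top H_\ell^{-1}\psi(v)=(v^\top H^{-1}v)^\ell .$$
Thus $\psi(\tilde y)\psi(\tilde y)^\top\preceq(d+1)^\ell H_\ell$ for every $y\in E$.

The vector $\phi(y)$ consists of the coordinates of $\psi(\tilde y)$ with $a_1,\dots,a_d\in\{0,1\}$. Let $Q_*$ be the corresponding principal submatrix of $(d+1)^\ell H_\ell$. Then $\phi(y)\phi(y)^\top\preceq Q_*$, which means $\phi(y)^\top Q_*^{-1}\phi(y)\le1$. By (M3),
$$\operatorname{tr}(Q_*^p)\le(d+1)^{\ell p}\,h,\qquad h=\sum_{|a|=\ell}\prod_{i=0}^d\lambda_i^{pa_i}.$$

**Step 3: Bound $h$.** A multi-index $a$ is the count vector of $\ell!/a!$ sequences $(i_1,\dots,i_\ell)$. For each of them, $\prod_j\big(1+\#\{j'<j:i_{j'}=i_j\}\big)=a!$. Therefore
$$\ell!\,h=\sum_{i_1,\dots,i_\ell}\ \prod_{j=1}^\ell\big(1+\#\{j'<j:i_{j'}=i_j\}\big)\lambda_{i_j}^p .$$
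Sum over $i_\ell$ first, then over $i_{\ell-1}$, and so on. Each sum is at most $\sum_{i\ge0}\lambda_i^p+(\ell-1)\lambda_0^p$. By (C.1) and (C.2),
$$\ell!\,h\le\big(d\,e^{\varepsilon^2/8}+2\ell\sqrt d\big)^\ell .$$
Since $\ell!\,N\ge(d-\ell)^\ell$,
$$\frac hN\le e^{\varepsilon^2\ell/8}\Big(\frac{1+2\ell/\sqrt d}{1-\ell/d}\Big)^\ell\le\exp\Big(\frac{\varepsilon^2\ell}8+\frac{4\ell^2}{\sqrt d}\Big)\le e^{\varepsilon^2\ell/4}.$$
The last step uses $4\ell^2/\sqrt d\le1\le\varepsilon^2\ell/8$. Hence $\operatorname{tr}(Q_*^p)\le W$. $\blacksquare$

## D Proof of Theorem 1

We prove a weighted version by induction on the dimension. We begin with one dimension.

**Lemma 3.** *Let $s\in(0,1]$, and let $f\ge0$ be bounded, measurable and compactly supported on $\mathbb R$. Put $f_0=\int f$ and $f_1=\min_z\int(t-z)^2f(t)\,dt$. Then*
$$\Big(\int f^{1/(1+s)}\Big)^{1+s}\le C_s^{\,s}\,f_0^{1-s/2}f_1^{s/2},\qquad C_s=\sqrt{2\pi e}\;e^{s}.$$

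*Proof.* We may assume $f_0>0$, and then $f_1>0$. Both sides transform in the same way under translation, dilation and multiplication of $f$ by a constant. So we may assume $\int f=\int t^2f=1$.

Let $R(t)=1+st^2/2$. Hölder's inequality gives
$$\Big(\int f^{1/(1+s)}\Big)^{1+s}\le\Big(\int fR\Big)\Big(\int R^{-1/s}\Big)^s\le e^{s/2}\Big(\int R^{-1/s}\Big)^s .$$
Put $\zeta=1/s$. Log-convexity of the Gamma function gives $\Gamma(\zeta+\frac12)\le\sqrt\zeta\,\Gamma(\zeta)$. Hence
$$\int R^{-1/s}=\sqrt{2\pi\zeta}\,\frac{\Gamma(\zeta-\frac12)}{\Gamma(\zeta)}\le\sqrt{2\pi}\,\frac{\zeta}{\zeta-\frac12}=\frac{\sqrt{2\pi}}{1-s/2}\le\sqrt{2\pi}\,e^s.\qquad\blacksquare$$

For $d\ge1$ and $\ell\ge0$, write $\mathcal A_{d,\ell}$ for the family $\mathcal A$. A *weight* is a bounded, measurable, compactly supported $\omega\ge0$ on $\mathbb R^d$ with positive integral. Define
$$G_{d,\ell}(\omega)=\Big(\int y_Ay_{A'}\,\omega\Big)_{A,A'\in\mathcal A_{d,\ell}},\qquad F_{d,\ell}(\omega)=\frac{\log\det G_{d,\ell}(\omega)}{|\mathcal A_{d,\ell}|}.$$
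This matrix is positive definite, since a nonzero polynomial vanishes only on a null set.

For $A$ uniform in $\mathcal A_{d,\ell}$, put
$$s_{d,\ell}=2\Pr(1\in A)=\frac{2\,\mathbb E|A|}{d},\qquad \Lambda_{d,\ell}=\frac d2\log(2\pi e)+\sum_{i=1}^d\frac{2\ell}i .$$
Clearly $s_{d,\ell}\le2\ell/d$. Also $s_{d,\ell}\le1$, because the family is closed under taking subsets.

**Lemma 4.** *For every weight $\omega$, with $s=s_{d,\ell}$,*
$$(1+s)\log\int\omega^{1/(1+s)}\le F_{d,\ell}(\omega)+s\,\Lambda_{d,\ell}.$$

*Proof.* If $\ell=0$, then $s=0$ and both sides equal $\log\int\omega$. If $d=1$ and $\ell\ge1$, then $s=1$. The determinant is $f_0f_1$ for $f=\omega$, and Lemma 3 gives the claim.

Now let $d\ge2$ and $\ell\ge1$, and assume the claim in dimension $d-1$ for all degrees.

**Step 1: Split the determinant.** Write $y=(y',t)$, and set
$$\omega_0(y')=\int\omega(y',t)\,dt,\qquad \omega_1(y')=\min_z\int(t-z)^2\omega(y',t)\,dt .$$
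Both are weights on $\mathbb R^{d-1}$.

List first the monomials that do not contain $t$. Their block of $G_{d,\ell}(\omega)$ is $G_{d-1,\ell}(\omega_0)$. For any polynomials $P,R$ in $y'$, integrating over $t$ first gives
$$\int(P+tR)^2\omega\ge\int R^2\omega_1 .$$
Minimizing over $P$ shows that the Schur complement of the first block dominates $G_{d-1,\ell-1}(\omega_1)$.

The two blocks have relative sizes $\pi_0=1-s/2$ and $\pi_1=s/2$. Therefore
$$F_{d,\ell}(\omega)\ge\pi_0F_{d-1,\ell}(\omega_0)+\pi_1F_{d-1,\ell-1}(\omega_1). \tag{D.1}$$

**Step 2: Split the integral.** Let $s_j=s_{d-1,\ell-j}$ for $j=0,1$. Conditioning on whether $d\in A$ shows that $\pi_0s_0+\pi_1s_1=s$. So the numbers $t_j=\pi_j(1+s_j)/(1+s)$ sum to one.

Apply Lemma 3 for each fixed $y'$, and then Hölder's inequality in $y'$:
$$\int\omega^{\frac1{1+s}}\le C_s^{\frac s{1+s}}\int\prod_{j=0}^1\Big(\omega_j^{\frac1{1+s_j}}\Big)^{t_j}\le C_s^{\frac s{1+s}}\prod_{j=0}^1\Big(\int\omega_j^{\frac1{1+s_j}}\Big)^{t_j}.$$

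**Step 3: Combine.** Take logarithms and multiply by $1+s$. The induction hypothesis, the bound $\Lambda_{d-1,\ell-1}\le\Lambda_{d-1,\ell}$ and (D.1) give
$$\begin{aligned}(1+s)\log\int\omega^{\frac1{1+s}}&\le s\log C_s+\sum_{j=0}^1\pi_j\big(F_{d-1,\ell-j}(\omega_j)+s_j\Lambda_{d-1,\ell}\big)\\&\le F_{d,\ell}(\omega)+s\big(\log C_s+\Lambda_{d-1,\ell}\big).\end{aligned}$$
Finally, $\log C_s\le\frac12\log(2\pi e)+2\ell/d=\Lambda_{d,\ell}-\Lambda_{d-1,\ell}$. $\blacksquare$

To prove Theorem 1, take $\omega=\mathbf 1_K/\operatorname{vol}(K)$. The left side of Lemma 4 equals $s\log\operatorname{vol}(K)$. Divide by $s=2\mu/d$ and use $\sum_{i\le d}1/i\le\log(ed)$. $\blacksquare$

## E Proofs of Theorems 2 and 3

### E.1 Proof of Theorem 2

**Time.** Each feature vector has $\|v_i\|^2\le(1+4\beta^2d)^\ell$. By Lemma 1, each of the $n$ reweighting runs makes $O(n\ell\log(2\beta d))$ halvings, on matrices of order $N\le(d+1)^\ell$. Each set added in the second step of Cover covers more than $\theta$ new mass, so at most $1/\theta=2/\gamma$ sets are added.

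**Coverage.** Let $E\in\mathcal E(r,\beta)$. We may assume that it contains a sample point $z$. In the coordinates attached to $z$, the ellipsoid $E$ belongs to $\mathcal E(\sqrt d,\beta)$ and contains the origin. In particular, it lies in $2\beta\sqrt d\,\mathbb B$.

Lemmas 1 and 2 give $\mathcal D_n(E\setminus S_z)\le\theta$. The stopping rule gives $\mathcal D_n(S_z\setminus S)\le\theta$. Hence $\mathcal D_n(E\setminus S)\le\gamma$.

**Volume.** Fix $z$. Let $K$ be the set $S_z$ in the coordinates $y$, and write $Q=Q_z$. We may assume $\operatorname{vol}(K)>0$.

By (4.1), $3/\theta\le e^{\varepsilon^2\ell/8}$. The AM–GM inequality, Lemma 1 and (4.2) give
$$(\det Q)^{1/N}\le\Big(\frac{\operatorname{tr}(Q^p)}N\Big)^{1/p}\le(d+1)^\ell e^{3\varepsilon^2\ell/(8p)}=(d+1)^\ell e^{3\varepsilon L\ell/4}. \tag{E.1}$$

Let $Y$ be uniform on $K$, with moment matrix $G$ as in Theorem 1. By the definition of $S_z$,
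$$\operatorname{tr}\big(Q^{-1}\,\mathbb E\,\phi(Y)\phi(Y)^\top\big)\le2 .$$
Let $\bar\nu$ be the geometric mean of the numbers $\nu_A$. A second use of AM–GM gives
$$\bar\nu\,(\det G)^{1/N}\le\frac2N(\det Q)^{1/N}. \tag{E.2}$$

For $1\le j\le\ell$ we have $\binom d{j-1}\le\frac{2\ell}d\binom dj$. So all but a $2\ell/d$ fraction of the sets in $\mathcal A$ have size $\ell$. These sets have $\nu_A=\ell!$, and the others have $\nu_A\ge1$. Since $d\ge16\ell^4$,
$$\mu\ge\ell-1,\qquad \bar\nu\ge(\ell!)^{1-2\ell/d}\ge\frac{\ell!}2,\qquad \ell!\,N\ge(d-\ell)^\ell\ge\frac{(d+1)^\ell}2 .$$
Together with (E.1) and (E.2), this yields $(\det G)^{1/N}\le8e^{3\varepsilon L\ell/4}$.

Apply Theorem 1 and (4.3) to each of the at most $1/\theta$ pieces of $S$, and return to the original coordinates:
$$\log\frac{\operatorname{vrad}(S)}r\le\frac{\log(1/\theta)+\log d+2\ell\log(ed)}d+\frac{\log8+3\varepsilon L\ell/4}{2(\ell-1)} .$$
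The first term is at most $4\ell(\log d)/d\le4\ell/\sqrt d\le1/\ell$. Since $\ell\ge32$, the second is at most $2/\ell+\varepsilon L/2$. Finally, $3/\ell\le3\varepsilon^2/8\le\varepsilon L/2$, because $\varepsilon\le\frac12$ and $L\ge\log2$. The total is at most $\varepsilon L$. $\blacksquare$

### E.2 Uniform Convergence

Let $\mathcal H$ consist of the unions of at most $t$ sets, each defined by two polynomial inequalities of degree at most $2\ell$, together with the differences of two such unions. Polynomials of that degree form a space of dimension at most $(d+1)^{2\ell}$. By the composition bounds of [4], $\mathcal H$ has VC dimension $V=O\big(t\log(2t)(d+1)^{2\ell}\big)$.

By the VC theorem (see [11]), $n=O((V+\log(1/\eta))/\xi^2)$ samples ensure, with probability at least $1-\eta$, that
$$\sup_{K\in\mathcal H}|\mathcal D_n(K)-\mathcal D(K)|\le\xi. \tag{E.3}$$
In all our uses, $t$ and $1/\xi$ are $e^{O(\ell)}$. So $n=d^{O(\ell)}\log(2/\eta)$ suffices.

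### E.3 Proof of Theorem 3

**The algorithm.** The candidate radii are $0$ and the numbers
$$\|x_i-x_{i'}\|\,(2\beta)^{-j\varepsilon/2},\qquad x_i\ne x_{i'},\quad 0\le j\le\lceil2/\varepsilon\rceil .$$
For a candidate $r>0$, let $S^{(r)}$ be the output of Cover with accuracy $\varepsilon/2$ and slack $\gamma/(2k)$. The degree in (4.1) is then the $\ell$ of the theorem. Let $S^{(0)}$ be the set of points with empirical mass at least $\gamma/(2k)$.

Output $S^{(r)}$ for the smallest candidate $r$ such that
$$\mathcal D_n(S^{(r)})\ge\delta+\gamma/4. \tag{E.4}$$
The largest candidate satisfies (E.4), because a ball of that radius contains the whole sample. There are $O(n^2/\varepsilon)$ candidates, so Theorem 2 gives the stated running time.

**Coverage.** Assume (E.3) with $t=\lceil4k/\gamma\rceil$ and $\xi=\gamma/4$. The class $\mathcal H$ contains every $S^{(r)}$ and every union of $k$ ellipsoids. So (E.4) gives $\mathcal D(S)\ge\delta$.

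**Volume.** Let $E_1,\dots,E_k$ be as in the theorem, and put $r_*=\max_j\operatorname{vrad}(E_j)$. Their union has empirical mass at least $\delta+3\gamma/4$. Hence (E.4) holds whenever $S^{(r)}$ misses empirical mass at most $\gamma/(2k)$ in each $E_j$.

Let $\Delta$ be the largest distance between two sample points that lie in the same $E_j$. Then $\Delta\le2\beta r_*$. There are three cases.

- If $\Delta=0$, each $E_j$ contains at most one distinct sample point, and $r=0$ works.
- If $0<\Delta\le r_*$, the sample points in each $E_j$ lie in a ball of radius $\Delta$. By Theorem 2, $r=\Delta$ works.
- If $\Delta>r_*$, some candidate $r$ lies in $[r_*,(2\beta)^{\varepsilon/2}r_*]$. Every $E_j$ belongs to $\mathcal E(r,\beta)$, so this $r$ works by Theorem 2.

In every case, the selected radius is at most $(2\beta)^{\varepsilon/2}r_*$. Theorem 2 then gives $\operatorname{vrad}(S)\le(2\beta)^\varepsilon r_*$. $\blacksquare$

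## F Proofs of the Corollaries

Run Cover with slack $\xi$, and assume (E.3) with the same $\xi$. Theorem 2 then gives
$$\mathcal D(E\setminus S)\le2\xi\qquad\text{for all }E\in\mathcal E(r,\beta). \tag{F.1}$$

**Proof of Corollary 1.** The points of $\mathbb B$ within distance $\sigma$ of a subspace $U$ lie in the ellipsoid with semi-axes $\sqrt2$ along $U$ and $\sqrt2\sigma$ along $U^\perp$. This ellipsoid belongs to $\mathcal E(r,\beta)$ for $r=\sqrt2\sigma^\kappa$ and $\beta=1/\sigma$.

Run Cover with these values, $\varepsilon=\kappa/2$ and $\xi=\delta\gamma/(2k)$. By (F.1), $\delta\,\mathcal D_{\rm in}(S^c)\le2k\xi=\delta\gamma$. Moreover,
$$\operatorname{vrad}(S)\le(2/\sigma)^{\kappa/2}\sqrt2\,\sigma^\kappa\le2\sigma^{\kappa/2}\le\rho/2 .$$
Hence $\mathcal D_{\rm out}(S)\le\operatorname{vol}(S)/\operatorname{vol}(\rho\mathbb B)\le2^{-d}$. $\blacksquare$

**Proof of Corollary 2.** Put $\beta=\sigma^{-2}$, $T=\lceil1/\varepsilon\rceil$, $V_t=\sigma^{dt/T}$ and $R=(2\beta)^{\varepsilon d}$. For $t=1,\dots,T$, let $S_t$ be the output of Cover with slack $\xi=\varepsilon/(2kT)$ and the radius $r$ given by $\operatorname{vol}(r\mathbb B)=V_t$. Let $S_0=[0,1]^d$, and define
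$$\hat g=\frac1{T+1}\sum_{t=0}^T\frac{\mathbf 1_{S_t}}{RV_t}.$$
Since $\operatorname{vol}(S_t)\le RV_t$, we have $\int\hat g\le1$.

Fix a mixture $g$ with component densities $g_j$. Note that $g\le\sigma^{-d}$. The set $\{g\ge1/V_t\}$ lies in the union of the sets $\{g_j\ge1/V_t\}$. Each of these lies in a $\beta$-conditioned ellipsoid of volume at most $V_t$.

Let $t(x)$ be the largest $t\in\{1,\dots,T\}$ with $g(x)\ge1/V_t$, or $0$ if there is none. By (F.1), the event $x\notin S_{t(x)}$ has probability at most $2kT\xi=\varepsilon$. We bound the ratio $g/\hat g$ in two cases.

- If $x\in S_{t(x)}$, then $g(x)\le\sigma^{-d/T}/V_{t(x)}$ gives $g(x)/\hat g(x)\le(T+1)R\,\sigma^{-d/T}$.
- Otherwise, the term $t=0$ gives $g(x)/\hat g(x)\le(T+1)R\,\sigma^{-d}$.

For large $d$, it follows that
$$\mathbb E_{\mathcal D}\log\frac g{\hat g}\le\log(T+1)+\varepsilon d\log\frac2{\sigma^2}+2\varepsilon d\log\frac1\sigma\le5\varepsilon d\log\frac2\sigma .\qquad\blacksquare$$
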